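# Optimal causal inference with time series data, unmeasured temporal confounding, and arbitrary carryover

Claude

*Autonomous unpublished manuscript*

## Abstract

A unit is followed for $T$ days. Its exposure arises from treatments applied to other units and from a changing bipartite network. Some confounders are unmeasured, and past exposures affect the outcome in an unknown way. We determine how accurately immediate and carryover effects can be estimated in this setting. Potential outcomes are bounded and otherwise arbitrary, and the path of exposure probabilities is known only to lie in a convex set. Draw a path uniformly from the $T^{-1/2}$-neighborhood of that set, and record for each day the error of predicting its value from the days after its outcome is observed. We prove that, for every convex set, the minimax error for the overlap-weighted effect on a fraction $\lambda$ of the days is the $\lambda$-quantile of these prediction errors, up to constant factors and an arbitrarily small shift in $\lambda$. The effect with no days discarded can be estimated consistently exactly when the average prediction error vanishes. A sequential balancing algorithm attains the bound and gives finite-sample confidence intervals. The upper and lower bounds meet because of the Bourgain–Milman inequality.

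## 1 Introduction

Many observational studies follow one unit over time and compare its exposed and unexposed days. Under bipartite interference the exposure is produced elsewhere: other units are treated, and a network carries the treatment to the unit under study (Zigler and Papadogeorgou, 2021). Two things threaten the comparison. Unmeasured trends may move both exposure and outcome, and an exposure may keep affecting the outcome on the days that serve as its controls.

Song and Papadogeorgou (2024) introduced a framework for this setting. They match days that are close in time, keep as many matches as their balance constraints allow, and show that smooth trends then need not be measured. Their bias bounds assume an additive outcome model and correct exposure and carryover mappings, and their variance analysis assumes independent errors. They leave misspecified mappings as an open problem. They also note that tighter balance leaves fewer matched days, a trade-off known as the matching frontier (King et al., 2017).

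We determine the best possible trade-off between accuracy and retained days when no mapping and no outcome model is trusted. The only structural assumption is that the sequence of exposure probabilities belongs to a known convex set. One formula gives the answer for every such set.

In design-based inference, arbitrary carryover has been allowed when assignment probabilities are known (Bojinov and Shephard, 2019) or follow a correct parametric model (Papadogeorgou et al., 2022). Sävje (2024) studied misspecified exposure mappings in experiments. Heng et al. (2026) gave asymptotic design-based intervals for a finite population of units with unknown, nonparametric propensity scores. Minimax theory over general convex classes exists when the class restricts the outcome regression and there is no carryover (Donoho, 1994; Kallus, 2020; Armstrong and Kolesár, 2021).

For time series with unmeasured confounding, recent work combines a linear response with a spectrally sparse confounder (Schur and Peters, 2024) or an instrument (Yu et al., 2026). For panels in which treatment switches on and off, Wang and Xu (2026) restrict the carryover or analyze first onsets. Using later observations to remove confounding is an older idea. It appears in forward filtering for linear models (Hayashi and Sims, 1983; Arellano and Bover, 1995) and in the use of future exposures as proxies (Flanders et al., 2017; Elwert and Pfeffer, 2022). To our knowledge, no general minimax characterization has been available when the assignment mechanism and the carryover are both unknown.

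The paper makes four contributions. (a) We give a sequential balancing algorithm whose confidence intervals are valid in finite samples under arbitrary carryover and outcome autocorrelation (Sections 4.1 and 4.3). (b) We characterize the minimax error for every convex class and show that the algorithm attains it (Theorem 1). (c) We obtain a necessary and sufficient condition for consistent estimation, and relate the error to metric entropy (Section 4.2). (d) We solve the cases of Lipschitz propensities and stationary confounders explicitly (Section 5). Section 6 discusses limitations. All proofs are in the Supplement.

## 2 Wildfire smoke as a running example

Song and Papadogeorgou (2024) study wildfire smoke and bicycle use over $T=1{,}003$ days. The vector $A_t$ records fire activity in forested areas on day $t$, and $G_t$ records how the atmosphere connects these areas to a city. Together they determine a smoke indicator $E_t$. The outcome $Y_t$ is total riding time. An overline denotes a history, as in $\overline A_t=(A_1,\dots,A_t)$.

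Their analysis assumes that earlier smoke matters only through $R_t$, the indicator of at least four smoke days in the previous week. In San Francisco it matches 101 of 147 smoke days. If riders respond to past smoke in some other way, the unexposed member of a pair may carry an effect that balancing $R_t$ does not remove.

## 3 Observational time series without a carryover mapping

### 3.1 Exposures and potential outcomes

Let $Y_t(\overline a_t,\overline g_t)$ be the potential outcome on day $t$ under the treatment and network histories $\overline a_t$ and $\overline g_t$. The exposure is $E_t=h_t(A_t,G_t)\in\{0,1\}$. As in Sävje (2024), $h_t$ only defines the comparison of interest, and outcomes need not depend on treatments through it.

**Assumption 1.** The potential outcomes lie in $[0,1]$, and $Y_t=Y_t(\overline A_t,\overline G_t)$.

Let the $\sigma$-field $\mathcal F_0$ contain all potential outcomes and the paths of all covariates, measured or not, that treatment does not affect. Let $\mathcal F_t$ add $\overline A_t$ and $\overline G_t$. Define the propensity and its overlap weight by
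$$p_t=\mathbb P(E_t=1\mid\mathcal F_{t-1}),\qquad v_t=p_t(1-p_t).$$

### 3.2 Causal estimands for the immediate and carryover effects

Fix a lag $k$ with $0\le k<T$, and define
$$\tau_t=\mathbb E(Y_{t+k}\mid E_t=1,\mathcal F_{t-1})-\mathbb E(Y_{t+k}\mid E_t=0,\mathcal F_{t-1}).$$
This is a causal contrast because $\mathcal F_0$ contains the potential outcomes. For $k=0$ and correct mappings it equals $Y_t(1,R_t)-Y_t(0,R_t)$, the immediate effect of Song and Papadogeorgou (2024). For $k\ge1$ it is the carryover effect of one day's exposure $k$ days later, with intervening exposures following their natural course.

We study the *index days* $\mathcal S=\{1+j(k+1):0\le j<n\}$, where $n=\lfloor T/(k+1)\rfloor$, so that follow-up windows do not overlap. For $k=0$ every day is an index day. As in matching, a procedure may retain only a subset $\mathcal D\subset\mathcal S$. Its target is the overlap-weighted effect (Li et al., 2018)
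$$\tau(\mathcal D)=\sum_{t\in\mathcal D}v_t\tau_t\Big/\sum_{t\in\mathcal D}v_t .$$

### 3.3 The assignment mechanism

**Assumption 2.** Almost surely $p=(p_1,\dots,p_T)\in\mathcal P$, where $\mathcal P\subset[\eta,1-\eta]^T$ is a known nonempty compact convex set and $0<\eta<1/2$.

Measured covariates are treated as fixed and may enter $\mathcal P$. For example, fires and winds may depend on recorded weather and on an unrecorded smooth trend. Then $\mathcal P$ could consist of all Lipschitz functions of weather and time. The path $p$ may be related to the potential outcomes in any way. It may also react to past events, provided it stays in $\mathcal P$.

## 4 Estimation

### 4.1 A sequential balancing algorithm

If $p$ were known, $\sum_tY_{t+k}(E_t-p_t)$ would estimate $\sum_tv_t\tau_t$ (compare Robins et al., 1992). Adding to the coefficient of $E_t-p_t$ any quantity determined before day $t$ creates no bias. We choose these additions so that the vector of coefficients lands in the *balanced set*
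$$\mathcal B=\big\{z\in[-1,1]^T:\ |\langle z,p-p'\rangle|\le\sqrt T\ \text{ for all }p,p'\in\mathcal P\big\}.$$
The unknown $p$ can then be replaced by any fixed $p^0\in\mathcal P$. The difficulty is that each addition must be chosen before the corresponding outcome is seen.

Order the days chronologically, except that each index day $t$ is moved to just after day $t+k$. Call this order $\prec$. It satisfies
$$\{u:u\succ t\}=\{u:u>t+k\}\qquad\text{for }t\in\mathcal S.\tag{1}$$
Given a tuning parameter $\omega>0$, build $\mathcal D$ and two vectors $z,z'$ by visiting the days $u$ in this order.

1. Let $l_u$ and $l_u+2w_u$ be the lower and upper quartiles of coordinate $u$ of a uniform point in $\mathcal B$, given that its preceding coordinates equal $z_{\prec u}$. Define $l_u',w_u'$ from $z'_{\prec u}$ in the same way.
2. Put $u$ in $\mathcal D$ if $u\in\mathcal S$ and $\min(w_u,w'_u)\ge\omega$.
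3. Toss an independent fair coin $\xi_u\in\{0,1\}$. With $a_u=l_u+w_u\xi_u$ and $a'_u=l'_u+w'_u\xi_u$, set
$$z_u=a_u+\omega I(u\in\mathcal D)Y_{u+k},\qquad z'_u=a'_u+\omega I(u\in\mathcal D)E_u.\tag{2}$$

A day is thus retained when there is room to absorb any outcome while staying between the quartiles. By (1), $a_u$, $a'_u$ and the decision to retain $u$ use only the coins and data from before day $u$.

### 4.2 The estimator and its optimality

With $E=(E_1,\dots,E_T)$, the estimator is
$$\widehat\tau=\frac{\langle z,E-p^0\rangle}{\langle z',E-p^0\rangle},\tag{3}$$
truncated to $[-1,1]$ and set to zero if the denominator vanishes.

We compare it with all procedures, possibly randomized, that map the observed data to a pair $(\mathcal D,\widehat\tau)$. Fix $\alpha\in(0,1/4]$. For $0<\lambda\le1$, the *minimax error* $r^*(\lambda)$ is the infimum of the numbers $r$ for which some procedure satisfies
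$$\mathbb P\big\{|\mathcal D|\ge\lambda n\ \text{ and }\ |\widehat\tau-\tau(\mathcal D)|\le r\big\}\ge1-\alpha$$
under every law obeying Assumptions 1 and 2.

Put $\epsilon=T^{-1/2}$, and let $q$ be uniformly distributed on $\mathcal K=\mathcal P+[-\epsilon,\epsilon]^T$. The *backcast error* of an index day $t$ is
$$s_t=\min_g\ \mathbb E\big|q_t-g(q_{t+k+1},\dots,q_T)\big|,\tag{4}$$
where $g$ ranges over measurable functions. Let $s(\lambda)$ be the $\lceil\lambda n\rceil$-th smallest of these $n$ numbers. They depend only on $\mathcal P$ and $k$.

**Theorem 1.** *Let $0<\gamma<\lambda\le1-\gamma$. There are constants $c,C>0$, depending only on $k,\eta,\alpha,\gamma$, such that for every $T>k$ and every $\mathcal P$ as in Assumption 2,*
$$c\,s(\lambda-\gamma)\ \le\ r^*(\lambda)\ \le\ C\,s(\lambda+\gamma).$$
*The estimator (3) attains the upper bound with $\omega$ a suitable constant multiple of $\epsilon/s(\lambda+\gamma)$. The lower bound already holds when $p$ is nonrandom, exposures are independent, and outcomes are fixed functions of the exposure history.*

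According to Theorem 1, what matters about an unmeasured confounder is how well its later values determine its present one. The uniform law of $q$ is not an assumption about the true path. It turns out to be least favorable, up to constants, for all $k$ and $\lambda$ at once.

Both bounds use successive conditional quantiles, the construction of Rosenblatt (1952) and Knothe (1957). The algorithm applies it forward in time to $\mathcal B$. The lower bound applies it backward in time to the posterior law of $q$ given the exposures. This produces outcomes that look like independent noise, although exposure on most days $t$ changes them by a multiple of $s_t$. The inequality of Bourgain and Milman (1987) links the volumes of $\mathcal B$ and $\mathcal K$, and a coupling turns that global link into one that holds day by day.

Theorem 1 also gives an exact criterion for the effect with no days discarded.

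**Corollary 1.** *Fix $k,\eta,\alpha$, and take any sequence of classes $\mathcal P$ with $T\to\infty$. Then $r^*(1)\to0$ if and only if $n^{-1}\sum_{t\in\mathcal S}s_t\to0$.*

The overall size of the backcast errors is determined by the size of $\mathcal P$. Let $H$ be the logarithm of the least number of sup-norm balls of radius $\epsilon$ that cover $\mathcal P$. We write $\asymp$ for equality up to factors that do not depend on $T$.

**Theorem 2.** *For $k=0$, the geometric mean of $s_1,\dots,s_T$ is within universal constant factors of $T^{-1/2}e^{H/T}$. For every fixed $k$ and $\lambda<1$, $r^*(\lambda)\asymp T^{-1/2}$ whenever $H=O(T)$.*

The rate of a randomized experiment therefore survives a confounder that carries a bounded number of bits per day. This covers linear probability models with up to $T/\log T$ terms. It also covers all mixtures of $T$ arbitrary known paths, where there are as many unknown weights as observations.

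### 4.3 Inference

Let $b=\sqrt T\{1+2\sqrt{2\log(16/\alpha)}\}$ and $\widehat r=\min\{2,\ 2b/|\langle z',E-p^0\rangle|\}$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Let $z,z'\in\mathcal B$ have the form (2), with $\mathcal D\subset\mathcal S$ and with $a_u$, $a'_u$, $I(u\in\mathcal D)$ determined by $\mathcal F_{u-1}$ and independent coins. With probability at least $1-\alpha/2$, either $\mathcal D$ is empty or*
$$|\widehat\tau-\tau(\mathcal D)|\ \le\ \widehat r\ \le\ \frac{8b}{\eta\,\omega\,|\mathcal D|}.$$

The algorithm meets these conditions for every $\omega$. The interval $\widehat\tau\pm\widehat r$ is therefore valid without stationarity, mixing or a variance model. With $\omega$ as in Theorem 1, its length has the optimal order.

## 5 Specific forms of temporal confounding

### 5.1 Lipschitz propensities and forward matching

Let $d\le1$ be any pseudometric on the days, such as a matching distance built from time and weather. Let $\mathcal P_d$ be the set of $p\in[\eta,1-\eta]^T$ with $|p_t-p_u|\le d(t,u)$ for all $t,u$. For $t\in\mathcal S$ put $d_t=\min_{u>t+k}d(t,u)$, with $d_t=1$ if $t+k=T$.

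**Corollary 2.** *For $\mathcal P_d$, the bounds of Theorem 1 hold with $s_t$ replaced by $d_t+T^{-1/2}$. For a caliper $\ell<1$, let $\mathcal D=\{t\in\mathcal S:d_t\le\ell\}$ be nonempty. Each $t\in\mathcal D$ can be matched to a day $t^+>t+k$ so that*
$$\widehat\tau=\frac{\sum_{t\in\mathcal D}Y_{t+k}(E_t-E_{t^+})}{\sum_{t\in\mathcal D}E_t(E_t-E_{t^+})},$$
*truncated as in (3), has error at most $C(\ell+T^{-1/2})T/|\mathcal D|$ with probability at least $1-\alpha$.*

Matching is thus rate-optimal under arbitrary carryover, if each pair contributes only the outcome belonging to its earlier day.

Unknown carryover can also have a large cost. Suppose $k=0$ and the propensity is constant within consecutive blocks of a fixed length $m\ge2$. Then $d_t=1$ on the last day of each block and $d_t=0$ otherwise. Hence $r^*(\lambda)\asymp T^{-1/2}$ for $\lambda<1-1/m$, while no procedure is consistent for $\lambda>1-1/m$. With independent exposures and no carryover, the last day of a block could simply be compared with the day before it.

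### 5.2 Stationary and moving-average confounders

Let $\Sigma$ be a covariance matrix with diagonal entries at most one. The paths no rougher than a typical realization with this covariance form the class
$$\mathcal P_\Sigma=\{\tfrac12\mathbf 1+\Sigma^{1/2}x:\|x\|_2^2\le T\}\cap[\eta,1-\eta]^T.$$
Let $W$ be centered with covariance $\Sigma+I_T/T$. Let $\sigma_t$ be the root mean squared error of the best linear predictor of $W_t$ from $W_{t+k+1},\dots,W_T$.

**Corollary 3.** *For $\mathcal P_\Sigma$, the bounds of Theorem 1 hold with $s_t$ replaced by $\sigma_t$. In particular, for fixed $k$ and $\lambda<1$, as $T\to\infty$:*

*(a) If $\Sigma$ is stationary with a fixed spectral density $f$, then $r^*(\lambda)\to0$ if and only if $\int_{-\pi}^{\pi}\log f=-\infty$.*

*(b) If $\Sigma$ is the covariance of an $m$-day moving average of white noise, scaled to unit variance, then $r^*(\lambda)\asymp m^{-1/2}+T^{-1/2}$, uniformly in $m$.*

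Song and Papadogeorgou (2024) argue that confounders in bipartite studies often act through moving averages and should therefore cause little bias. Part (b) quantifies this under unknown carryover. The error is small for long averages, but lengthening the study beyond $T\asymp m$ does not reduce its order.

## 6 Discussion

For every convex class of propensity paths, estimating causal effects under arbitrary carryover is as hard as one backward prediction problem. Exposure mappings, carryover mappings and outcome models can all be dropped, and the backcast errors state what accuracy remains.

The result has limits. The constants in Theorem 1 are very large, growing exponentially in $(k+1)/\gamma$, although the validity of Proposition 1 does not involve them. The general algorithm needs conditional quartiles on a convex body, and we have not analyzed their numerical approximation. Our assumption concerns the assignment, whereas the bias bounds of Song and Papadogeorgou (2024) restrict the outcome, so neither set of assumptions contains the other.

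Several questions remain. The lower bound applies equally to unweighted averages of the $\tau_t$, but the upper bound uses overlap weights. Logistic models are covered only through their convex hulls. Classes that are revealed together with the exposure history, such as unrestricted Markov models for the exposure, need a separate theory.

# Supplementary materials

## A Notation and preliminary lemmas

Throughout, $T\le2(k+1)n$ and $\eta/2\le v_t\le1/4$. For every day $u$, let $m_u$ be the conditional median of $q_u$ given $q_{\succ u}$, and put $s_u=\mathbb E|q_u-m_u|$. By (1), this agrees with (4) on index days. We write $\|f\|$ for the supremum of a density. Marginals of log-concave functions are log-concave (Prékopa, 1973).

**Lemma S.1.** *Let $X$ have a log-concave density $f$ and distribution function $F$. For every $x$:*

*(i) $f(x)\ge\|f\|\min\{F(x),1-F(x)\}$;*

*(ii) $\mathbb E|X-x|\ge1/(4\|f\|)$;*

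*(iii) $\operatorname{Cov}\{I(X>x),X\}\ge F(x)\{1-F(x)\}/(2\|f\|)$.*

*Proof.* The function $J=f\circ F^{-1}$ is concave on $(0,1)$, because its right derivative is $(\log f)'\circ F^{-1}$. A nonnegative concave function on $(0,1)$ satisfies $J(y)\ge\min(y,1-y)\sup J$. This gives (i).

Write $F=F(x)$. Since the density is at most $\|f\|$,
$$\mathbb E(X-x)_+\ge\frac{(1-F)^2}{2\|f\|},\qquad \mathbb E(x-X)_+\ge\frac{F^2}{2\|f\|}.$$
Adding these gives (ii). The covariance equals $F\,\mathbb E(X-x)_++(1-F)\,\mathbb E(x-X)_+$, which gives (iii). ∎

**Lemma S.2.** *If positive random variables $\rho_1,\dots,\rho_T$ satisfy $\sum_u\mathbb E(\rho_u-\log\rho_u)\le MT$, then for $x>0$ the expected number of $u$ with $\rho_u\le e^{-x}$ is at most $MT/x$.*

*Proof.* The quantity $\rho-\log\rho$ is always positive, and it is at least $x$ when $\rho\le e^{-x}$. ∎

**Lemma S.3.** *Suppose $\mathcal K$ is the sum of a convex set and a segment $[0,y]$, where $y_{\succ u}=0$. Then $s_u\ge|y_u|/4$. In particular, $s_u\ge\epsilon/2$ always.*

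*Proof.* Condition on the line through $q$ parallel to $y$. Then $q_{\succ u}$ is fixed, and $q_u$ is uniform on an interval of length at least $|y_u|$. For the last claim, take $y$ to be $2\epsilon$ times the $u$-th unit vector. ∎

**Lemma S.4.** $\operatorname{vol}(\mathcal B)\operatorname{vol}(\mathcal K)\ge(\epsilon/11)^T$.

*Proof.* We use two published results. The Bourgain–Milman inequality, with the constant of Kuperberg (2008), states that an origin-symmetric convex body in $\mathbb R^T$ and its polar have volume product at least $\pi^T/T!$. Rogers and Shephard (1957) show that $\operatorname{vol}(\mathcal K-\mathcal K)\le\binom{2T}{T}\operatorname{vol}(\mathcal K)$ for every convex body $\mathcal K$.

Let $B_1$ be the unit $\ell_1$ ball. The polar $\mathcal B^\circ$ is the convex hull of $B_1$ and $\epsilon(\mathcal P-\mathcal P)$, so it lies in their sum. Rounding coordinates toward zero to multiples of $1/T=\epsilon^2$ gives
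$$B_1\subset\Lambda+[-\epsilon^2,\epsilon^2]^T,\qquad|\Lambda|\le2^T\tbinom{2T}{T}\le8^T.\tag{S.1}$$
Hence $8^T$ translates of $\epsilon(\mathcal K-\mathcal K)$ cover $\mathcal B^\circ$, and $\operatorname{vol}(\mathcal B^\circ)\le(32\epsilon)^T\operatorname{vol}(\mathcal K)$. The claim follows from $\pi^T/T!\ge(\pi\epsilon^2)^T$ and $32/\pi<11$. ∎

## B Proof of Proposition 1

Condition on the coins, and put $D_t=I(t\in\mathcal D)$. Then
$$\langle z,E-p^0\rangle-\omega\sum_{t\in\mathcal D}v_t\tau_t
=\langle z,p-p^0\rangle+\sum_{u\notin\mathcal S}z_u(E_u-p_u)+\sum_{t\in\mathcal S}\{z_t(E_t-p_t)-\omega D_tv_t\tau_t\}.$$
The first term on the right is at most $\sqrt T$ in absolute value, because $z\in\mathcal B$. The first sum is a martingale, because $z_u=a_u$ for $u\notin\mathcal S$. In the second sum, the term for $t$ is $\mathcal F_{t+k}$-measurable. It has mean zero given $\mathcal F_{t-1}$, since $\mathbb E\{Y_{t+k}(E_t-p_t)\mid\mathcal F_{t-1}\}=v_t\tau_t$. Index days are $k+1$ apart, so this sum is also a martingale.

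The same decomposition holds for $z'$, with $\tau_t$ replaced by $1$. Each increment lies in a predictable interval of length $2$. By the Azuma–Hoeffding inequality, each of the four martingales exceeds $\sqrt{2T\log(16/\alpha)}$ in absolute value with probability at most $\alpha/8$.

Put $M=\omega\sum_{t\in\mathcal D}v_t\ge\eta\omega|\mathcal D|/2$. With probability at least $1-\alpha/2$, either $\mathcal D$ is empty or
$$|\langle z,E-p^0\rangle-M\tau(\mathcal D)|\le b,\qquad|\langle z',E-p^0\rangle-M|\le b.$$
Since $|\tau(\mathcal D)|\le1$, these imply $|\widehat\tau-\tau(\mathcal D)|\le\widehat r$. If $M\ge2b$, the denominator in (3) is at least $M/2$, so $\widehat r\le4b/M$. If $M<2b$, then $\widehat r\le2<4b/M$. ∎

## C Proof of the upper bound in Theorem 1

**Lemma S.5.** *Fix any data and any $\omega$. For every sequence of coins, the algorithm is well defined, $z\in\mathcal B$, and*
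$$\prod_uw_u\ge16^{-T}\operatorname{vol}(\mathcal B).\tag{S.2}$$
*With expectation over the coins,*
$$\sum_us_u\,\mathbb Ew_u\le6T\epsilon.\tag{S.3}$$
*The same statements hold for $z'$ and $w'$.*

*Proof.* Let $V_j$ be the $(T-j)$-dimensional volume of the slice of $\mathcal B$ obtained by fixing the first $j$ visited coordinates at their values in $z$. Thus $V_0=\operatorname{vol}(\mathcal B)>0$ and $V_T=I(z\in\mathcal B)$.

Suppose $V_{j-1}>0$, and let $u$ be the $j$-th visited day. The conditional density $f$ in step 1 is log-concave, and $f(z_u)=V_j/V_{j-1}$. It puts mass $1/2$ on an interval of length $2w_u$, so $\|f\|\ge1/(4w_u)$. Steps 2 and 3 place $z_u$ between the quartiles. Lemma S.1(i) then gives
$$V_j/V_{j-1}\ge\|f\|/4\ge1/(16w_u)>0.$$
By induction $V_T=1$. Multiplying these inequalities gives (S.2).

For (S.3), generate the coins from $q$ by setting $\xi_u=I(q_u>m_u)$. Given $q_{\succ u}$, the coin $\xi_u$ is fair, and the coins $\xi_{\succ u}$ are fixed. By backward induction along $\prec$, the coins are independent and fair, and $\xi_{\prec u}$ is independent of $(q_u,q_{\succ u})$.

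Now $z_u=c_u+w_u\xi_u$, where $c_u$ and $w_u$ are functions of $\xi_{\prec u}$. Therefore
$$\mathbb E\{z_u(q_u-\mathbb Eq_u)\}=\mathbb Ew_u\cdot\mathbb E\{(\xi_u-\tfrac12)q_u\}
=\mathbb Ew_u\cdot\mathbb E\{(\xi_u-\tfrac12)(q_u-m_u)\}=\tfrac12s_u\,\mathbb Ew_u.$$
Both $q$ and $\mathbb Eq$ lie in $\mathcal K$, and $z\in\mathcal B$. Hence $\langle z,q-\mathbb Eq\rangle\le\sqrt T+2T\epsilon=3T\epsilon$. Summing over $u$ proves (S.3). ∎

Put $\rho_u=s_uw_u/\epsilon$. Lemmas S.4 and S.5 give
$$\sum_u\mathbb E\rho_u\le6T,\qquad\prod_u\rho_u\ge\frac{\prod_us_u}{176^T\operatorname{vol}(\mathcal K)}.\tag{S.4}$$
We claim that
$$(2e)^{-T}\operatorname{vol}(\mathcal K)\le\prod_us_u\le e^{7T}\operatorname{vol}(\mathcal K).\tag{S.5}$$
The right inequality follows from (S.4), the arithmetic-geometric mean inequality, and $6\cdot176<e^7$. For the left one, the chain rule for differential entropy gives $\log\operatorname{vol}(\mathcal K)=\sum_uh(q_u\mid q_{\succ u})$. The Laplace law maximizes entropy for a given mean absolute value, so $h(q_u\mid q_{\succ u})\le h(q_u-m_u)\le\log(2es_u)$.

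By (S.4) and (S.5), $\prod_u\rho_u\ge(352e)^{-T}\ge e^{-7T}$. Lemma S.2 therefore applies with $M=13$, both to $\rho_u$ and to $\rho'_u=s_uw'_u/\epsilon$. Choose
$$x=\frac{104(k+1)}{\alpha\gamma},\qquad\omega=\frac{e^{-x}\epsilon}{s(\lambda+\gamma)}.$$

At least $(\lambda+\gamma)n$ index days have $s_t\le s(\lambda+\gamma)$. Such a day is discarded only if $\min(\rho_t,\rho'_t)<e^{-x}$. Whatever the data, the expected number of these discards is at most $26T/x\le\alpha\gamma n/2$. By Markov's inequality, $|\mathcal D|\ge\lambda n$ with probability at least $1-\alpha/2$. Combining this with Proposition 1, with probability at least $1-\alpha$ we have $|\mathcal D|\ge\lambda n$ and
$$|\widehat\tau-\tau(\mathcal D)|\le\widehat r\le\frac{8e^xb\sqrt T}{\eta\gamma n}\,s(\lambda+\gamma)\le C\,s(\lambda+\gamma).\qquad∎$$

## D Proof of the lower bound in Theorem 1

We use one interventional unit that is always connected, with $A_t=E_t$. Observing treatments and networks then adds no information.

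**Step 1: the propensity paths.** Put $\theta=\eta/20$ and $\tilde q=p^0+\theta(q-p^0)$. Choose measurably $\pi(q)\in\mathcal P$ with $\|q-\pi(q)\|_\infty\le\epsilon$, and let $p=p^0+\theta\{\pi(q)-p^0\}$. Then $p\in\mathcal P$ by convexity, $\|\tilde q-p\|_\infty\le\theta\epsilon$, and $\tilde q\in[\eta/2,1-\eta/2]^T$.

Define two laws for $(q,E)$. In both, $q$ is uniform on $\mathcal K$ and the exposures are independent given $q$. Their probabilities are $p_u$ under $\mathbb P$ and $\tilde q_u$ under an auxiliary law $\mathbb Q$. The Kullback–Leibler divergence of $\mathbb Q$ from $\mathbb P$ is at most
$$\mathbb E\sum_u\frac{(\tilde q_u-p_u)^2}{p_u(1-p_u)}\le\frac{2\theta^2}{\eta}.$$
By Pinsker's inequality, their total variation distance is at most $1/20$.

**Step 2: the potential outcomes.** Under $\mathbb Q$, the density of $q$ given $E=\mathbf e\in\{0,1\}^T$ is
$$\mu_{\mathbf e}(q)=\frac{I(q\in\mathcal K)\prod_u\tilde q_u^{\,e_u}(1-\tilde q_u)^{1-e_u}}{\operatorname{vol}(\mathcal K)\,\mathbb Q(E=\mathbf e)},\tag{S.6}$$
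which is log-concave. Let $f_u$ and $F_u$ be the conditional density and distribution function of $q_u$ given $q_{\succ u}$ under $\mu_{\mathbf e}$. Put $U_u(q,\mathbf e)=F_u(q_u)$. Under $\mathbb Q$, the variable $U_u(q,E)$ is uniform given $(q_{\succ u},E)$. Hence the $U_u(q,E)$ are independent uniform variables, jointly independent of $E$.

Let $t\in\mathcal S$. By (1), the factors of (S.6) with $u>t+k$ cancel from $f_t$. So $U_t$ depends on $\mathbf e$ only through $e_1,\dots,e_{t+k}$, and we may define two systems of potential outcomes:
$$Y^+_{t+k}(\mathbf e)=1-U_t(q,\mathbf e),\qquad Y^-_{t+k}(\mathbf e)=U_t(q,\mathbf e)\qquad(t\in\mathcal S).$$
All other outcomes are zero. Under $\mathbb P$ and given $q$, both systems satisfy Assumptions 1 and 2 and have the restricted form stated in the theorem. Their effects are negatives of each other. Under $\mathbb Q$ their observed data have the same law. Under $\mathbb P$ the two observed laws are therefore within $1/10$ in total variation.

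**Step 3: the size of the effects.** For every day $u$ define
$$\rho_u(q,\mathbf e)=\frac{U_u(1-U_u)}{s_u\|f_u\|}.$$
Fix $t\in\mathcal S$, $q$, and all entries of $\mathbf e$ except $e_t$. Write $f^{(j)},F^{(j)}$ for $f_t,F_t$ when $e_t=j$. Changing $e_t$ from $0$ to $1$ changes $Y^+_{t+k}$ by $\Delta_t=F^{(0)}(q_t)-F^{(1)}(q_t)$.

By (S.6), $f^{(1)}(y)/f^{(0)}(y)$ is proportional to $\phi(y)=\tilde y/(1-\tilde y)$, where $\tilde y=p^0_t+\theta(y-p^0_t)$. Let a subscript $j$ indicate that $X$ has density $f^{(j)}$. Then
$$\Delta_t=\frac{\operatorname{Cov}_0\{I(X>q_t),\phi(X)\}}{\mathbb E_0\,\phi(X)}
=\frac{\operatorname{Cov}_1\{I(X>q_t),-1/\phi(X)\}}{\mathbb E_1\{1/\phi(X)\}}.$$
Both $\phi$ and $-1/\phi$ have derivative at least $\theta$, and both denominators are at most $2/\eta$. Nondecreasing functions of $X$ have nonnegative covariance, so $\Delta_t\ge(\eta\theta/2)\operatorname{Cov}_j\{I(X>q_t),X\}$ for $j=0,1$. Lemma S.1(iii) with $j=e_t$ gives
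$$\Delta_t\ge\tfrac14\eta\theta\,\rho_t(q,\mathbf e)\,s_t\ge0.$$

In the system $Y^+$, $\tau_t$ is the average of $\Delta_t$ over $e_{t+1},\dots,e_{t+k}$, with earlier exposures at their realized values. Each continuation has probability at least $\eta^k$ under $\mathbb P$. Keeping only the realized one yields
$$\tau_t\ge\tfrac14\eta^{k+1}\theta\,\rho_t(q,E)\,s_t.\tag{S.7}$$

**Step 4: most $\rho_u$ are not small.** In this step, expectations are under $\mathbb Q$. Lemma S.1(ii), applied given $(q_{\succ u},E)$, shows that $\mathbb E\{1/(4\|f_u\|)\}\le\mathbb E|q_u-m_u|=s_u$. Hence $\mathbb E\rho_u\le1$.

Lemma S.1(i) gives $\rho_u\ge\{U_u(1-U_u)\}^2/\{s_uf_u(q_u)\}$. We have $\mathbb E\log\{U_u(1-U_u)\}=-2$ and $\prod_uf_u(q_u)=\mu_E(q)$. The numerator in (S.6) is at most one, and $E$ has entropy at most $T\log2$. Thus $\mathbb E\log\mu_E(q)\le T\log2-\log\operatorname{vol}(\mathcal K)$. Using (S.5),
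$$\sum_u\mathbb E\log\rho_u\ge-4T-T\log2+\log\operatorname{vol}(\mathcal K)-\sum_u\log s_u\ge-12T.$$

Lemma S.2 again applies with $M=13$. Take $x=1040(k+1)/\gamma$, and let $\Omega$ be the event that at most $\gamma n/2$ days have $\rho_u\le e^{-x}$. Markov's inequality gives $\mathbb Q(\Omega^c)\le26T/(x\gamma n)\le1/20$. Hence $\mathbb P(\Omega^c)\le1/10$.

**Step 5: conclusion.** Put $c_0=\eta^{k+1}\theta e^{-x}/4$. Fewer than $(\lambda-\gamma)n$ index days have $s_t<s(\lambda-\gamma)$. On $\Omega$, by (S.7), every $\mathcal D$ with $|\mathcal D|\ge\lambda n$ contains at least $\gamma n/2$ days with $\tau_t\ge c_0s(\lambda-\gamma)$ in the system $Y^+$. Its other days have $\tau_t\ge0$. So, simultaneously for all such $\mathcal D$,
$$\tau(\mathcal D)\ge\frac{(\eta/2)(\gamma n/2)}{n/4}\,c_0\,s(\lambda-\gamma)=c\,s(\lambda-\gamma),\qquad c=\eta\gamma c_0.$$
In the system $Y^-$, likewise, $\tau(\mathcal D)\le-c\,s(\lambda-\gamma)$.

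Suppose a procedure achieved an error $r<c\,s(\lambda-\gamma)$. Averaging its guarantee over $q$, it would give $\widehat\tau>0$ with probability at least $1-\alpha-1/10\ge0.65$ under $Y^+$. It would give $\widehat\tau>0$ with probability at most $0.35$ under $Y^-$. This contradicts the total variation bound of $1/10$ from Step 2. ∎

## E Proofs of the remaining results

**Proof of Corollary 1.** If $|\mathcal D|\ge\lambda n$, then
$$|\tau(\mathcal S)-\tau(\mathcal D)|\le2\sum_{t\in\mathcal S\setminus\mathcal D}v_t\Big/\sum_{t\in\mathcal S}v_t\le(1-\lambda)/\eta.$$
Hence $r^*(\lambda)\le r^*(1)\le r^*(\lambda)+(1-\lambda)/\eta$. By Theorem 1, $r^*(1)\to0$ if and only if $s(\lambda)\to0$ for every $\lambda<1$. Since $s_t\le3/2$, this holds if and only if the mean of the $s_t$ tends to zero. ∎

**Proof of Theorem 2.** A cover of $\mathcal P$ gives $\operatorname{vol}(\mathcal K)\le e^H(4\epsilon)^T$. A maximal $\epsilon$-separated subset of $\mathcal P$ has at least $e^H$ points. The cubes of side $\epsilon$ centered at them lie in $\mathcal K$ and have disjoint interiors, so $\operatorname{vol}(\mathcal K)\ge e^H\epsilon^T$. The first claim now follows from (S.5).

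For any $k$, (S.5) also gives $\sum_u\log(2s_u/\epsilon)\le H+10T$, and every term is nonnegative by Lemma S.3. More than $(1-\lambda)n$ index days have $s_t\ge s(\lambda)$. Therefore
$$1\le 2s(\lambda)/\epsilon\le\exp\frac{H+10T}{(1-\lambda)n},$$
and Theorem 1 gives the second claim. ∎

For the examples after Theorem 2, a subset of $[0,1]^T$ in a $j$-dimensional subspace has $H\le j\log(1+2/\epsilon)$. For mixtures we use Maurey's sampling argument. The average of $T$ independent draws from a mixture of $T$ paths has expected squared Euclidean distance at most one from that mixture. There are at most $4^T$ possible averages. By (S.1), a unit Euclidean ball, which lies in a translate of $\sqrt TB_1$, is covered by $8^T$ sup-norm balls of radius $\epsilon$. Hence $H\le T\log32$.

**Proof of Corollary 2.** Predicting $q_t$ by its value on a nearest day $u>t+k$, or by $1/2$ if there is none, gives $s_t\le d_t+2\epsilon$. This proves the upper bound.

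For the lower bound, let $r$ be the $\lceil(\lambda-\gamma)n\rceil$-th smallest $d_t$. Put $J=\{t\in\mathcal S:d_t\ge r\}$ and $\delta=1/2-\eta$. Distinct days of $J$ are at distance at least $r$. So the vectors $y^{(t)}$ with entries
$$y^{(t)}_u=\delta\{r/2-d(t,u)\}_+\qquad(t\in J)$$
have disjoint supports, and $y^{(t)}_u=0$ for $u>t+k$. The class $\mathcal P'=\frac12\mathbf 1+\sum_{t\in J}[0,y^{(t)}]$ lies in $\mathcal P_d$, because a sum of nonnegative Lipschitz functions with disjoint supports is their maximum. By Lemma S.3, $\mathcal P'$ has $s(\lambda-\gamma)\ge\max(\delta r/8,\epsilon/2)$. Apply Theorem 1 to $\mathcal P'$, and note that enlarging a class cannot decrease $r^*$.

To construct the matches, assign to each $t\in\mathcal D$ a nearest day $u>t+k$. If $t_1<\dots<t_j$ are assigned the same $u$, set $t_i^+=t_{i+1}$ for $i<j$ and $t_j^+=u$. Then $d(t,t^+)\le2\ell$, and each day occurs at most twice as some $t^+$. Put $\omega=1/(2+4\ell\sqrt T)$ and
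$$z_u=\omega I(u\in\mathcal D)Y_{u+k}-\omega\sum_{t\in\mathcal D:\,t^+=u}Y_{t+k}.$$
Define $z'$ in the same way, with each $Y_{t+k}$ replaced by $E_t$. Both vectors have entries in $[-1,1]$, and their inner products with any $p-p'$ are at most $4\omega\ell T\le\sqrt T$ in absolute value. Proposition 1 with $p^0=\frac12\mathbf 1$ gives the stated estimator and bound. ∎

**Proof of Corollary 3.** Let $\Gamma=\Sigma+\epsilon^2I_T$. For every day $u$, let $\sigma_u$ be the error of the best linear predictor of $W_u$ from $W_{\succ u}$. Let $\widehat y_u$ denote that predictor applied to a vector $y$. The Cholesky factorization gives
$$\det\Gamma=\prod_u\sigma_u^2,\qquad y^\top\Gamma^{-1}y=\sum_u(y_u-\widehat y_u)^2/\sigma_u^2.$$
The vector $y=q-\frac12\mathbf 1$ equals $Lx$, where $L=[\Sigma^{1/2},\ \epsilon I_T]$ and $\|x\|_2^2\le2T$. Since $\Gamma=LL^\top$, we have $y^\top\Gamma^{-1}y\le2T$. Hence $\sum_u(s_u/\sigma_u)^2\le2T$.

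Next take $W=\Sigma^{1/2}g+\epsilon g'$, with $g,g'$ independent standard Gaussian vectors. Šidák's (1967) inequality states that a centered Gaussian vector lies in a symmetric box with probability at least the product of the marginal probabilities. So all coordinates of $g$, $g'$ and $\Sigma^{1/2}g$ lie in $[-1,1]$ with probability at least $(2/3)^{3T}$. On that event $\frac12\mathbf 1+\delta W\in\mathcal K$, where $\delta=1/2-\eta$. The density of $\delta W$ is at most $(2\pi\delta^2)^{-T/2}/\prod_u\sigma_u$. It follows that $\operatorname{vol}(\mathcal K)\ge(\delta/2)^T\prod_u\sigma_u$, and by (S.5),
$$\prod_u(s_u/\sigma_u)\ge\{\delta/(4e)\}^T.$$

Lemma S.2 and Markov's inequality now give a constant $C'$ such that $1/C'\le s_u/\sigma_u\le C'$ on all but $\gamma n/2$ days. Defining $\sigma(\lambda)$ like $s(\lambda)$, we obtain $s(\lambda+\gamma/2)\le C'\sigma(\lambda+\gamma)$ and $\sigma(\lambda-\gamma)\le C's(\lambda-\gamma/2)$. Theorem 1 with $\gamma/2$ proves the first claim.

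For (a), the Kolmogorov–Szegő formula (Brockwell and Davis, 1991, §5.8) gives the one-step prediction variance from an infinite record as $2\pi\exp\{(2\pi)^{-1}\int\log f\}$. If this is positive, it bounds every $\sigma_t^2$ from below. If it is zero, each value of the process lies in the closed span of the values more than $k$ days later. Any given accuracy is then reached by a fixed finite linear predictor. That predictor is available on all but boundedly many days, and the added noise contributes $O(1/T)$ to its squared error. Thus $\sigma(\lambda)\to0$ for every $\lambda<1$.

For (b), the oldest white-noise term in $W_t$ and its added noise appear in no later value, so $\sigma_t^2\ge1/m+1/T$. Predicting $W_t$ by $W_{t+k+1}$ gives $\sigma_t^2\le2(k+1)/m+2/T$ on every index day except possibly the last. ∎
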